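\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\ox{\bar x}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Quadratic Growth and the Sharp Order of Subregularity at Generic Local Minimizers of DC Functions with a Smooth Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the functions $f_v=g-h-\la v,\cdot\ra$ for almost every $v\in\R^n$, where $g$ is proper, lower semicontinuous and convex, and $h$ is finite and convex. Their local minimizers have quadratic growth. If $g$ or $h$ has a locally $\alpha$-H\"older gradient, we prove that at every local minimizer the subdifferential is strongly subregular of order $2\alpha/(1+\alpha)$, and that the Kurdyka--\L ojasiewicz (KL) property holds with exponent $(1+\alpha)/(4\alpha)$ when $\alpha>1/3$. For $n\ge2$ and $\alpha<1$ both exponents are optimal, and for $\alpha<1/3$ the KL property can fail for a set of $v$ of positive measure. We also treat arbitrary moduli of continuity. For $n\ge2$, quadratic growth and strong metric subregularity are generically equivalent throughout the corresponding class exactly when the modulus is Lipschitz. Nevertheless, an averaged form of strong metric subregularity holds with no smoothness assumption. Consequently, if $g$ or $h$ is strongly convex, then for almost every $v$ all bounded runs of the DC algorithm converge. In fixed dimension, runs from a given point that stay in a fixed ball reach an $\ve$-critical point in $O(\log(1/\ve))$ steps on average over $v$ in that ball.
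\end{abstract}

\section{Introduction}

Quadratic growth and strong metric subregularity of the subdifferential are two basic forms of nondegeneracy of a local minimizer. The first involves only function values. The second bounds the distance to the minimizer by the size of a subgradient, which is the estimate used in proofs of linear convergence and of stability of stationary points.

Arag\'on Artacho and Geoffroy \cite{AG08} proved that the two properties coincide for lower semicontinuous convex functions. Without convexity, subregularity at a local minimizer still implies growth \cite{DMN14}. The converse holds for subdifferentially continuous functions that are semi-algebraic \cite{DI15}, or prox-regular and twice epi-differentiable \cite{CHNT21}. Chieu, Trang and Tuan \cite{CTT22} asked what happens outside the prox-regular and semi-algebraic classes. They showed that the equivalence of \cite{CHNT21} survives the addition of a function that is twice differentiable in the extended sense at the minimizer.

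A natural setting for this question is the class of differences $f=g-h$ of convex functions, or DC functions. The equivalence can fail for an individual DC function, such as $x^2(2+\sin(5\log|x|))$, so one asks about the typical member of the family $f_v=f-\la v,\cdot\ra$. The function $h$ is twice differentiable in the extended sense almost everywhere. This does not reduce the problem to \cite{CTT22}, because the minimizers of $f_v$ may lie in the exceptional null set for an open set of $v$.

Several generic results are available. Quadratic growth holds for almost every $v$ by Alexandrov's theorem; compare \cite{BDL11}. Generic subregularity is known in the semi-algebraic setting \cite{DIL16}. When $g$ or $h$ has a Lipschitz gradient, it follows from Minty's parametrization and Sard's theorem for Lipschitz maps, as in Mignot's theorem \cite{Mi76}. For general finite DC functions, Fu, Pokorn\'y and Rataj \cite{FPR17} proved a Minkowski content bound which implies that critical points are generically isolated, but it gives no rate. This leaves open whether subregularity is generic for DC functions and, if it is not, what replaces it.

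We answer both questions. Suppose that the gradient of $g$ or of $h$ has local modulus of continuity $\omega$, and define $\theta$ by $\theta\big(\sqrt{s\omega(s)}\big)=\omega(s)$. Theorem~\ref{thm:main} shows that, for almost every $v$, the estimate
$$\|x-\ox\|\le C\,\theta\big(d(0,\partial f_v(x))\big)$$
holds near every local minimizer $\ox$ of $f_v$. Theorem~\ref{thm:sharp} shows that if $n\ge 2$ and $\omega$ is not Lipschitz, then $\theta$ cannot be replaced by any gauge that is $o(\theta)$, even when both gradients have modulus $\omega$. Thus any weakening of the Lipschitz modulus destroys the generic equivalence. For $\omega(s)=s^\alpha$ we obtain the exact generic KL exponent, and in dimension $n\ge2$ such an exponent exists for the whole class precisely when $\alpha>1/3$. The convex counterexample to the KL property in \cite{BDLM10} disappears under almost every tilt, whereas ours persists for a set of tilts of positive measure.

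These failures matter for algorithms. The standard proofs that descent methods converge rely on the KL property \cite{ABS13}. For the DC algorithm (DCA) \cite{PL97}, convergence of the iterates is known for subanalytic data under further assumptions \cite{LHP18}, and the worst-case rate is sublinear \cite{AKZ24}. A recent variant that perturbs the iterates at random converges subsequentially \cite{FY26}. We show that the $r$-critical points of an arbitrary DC function in a ball form clusters of size $O(r)$, with values varying by $O(r^2)$ on each, and that the mean number of clusters is bounded independently of $r$ (Theorem~\ref{thm:average}). For bounded runs of a broad class of descent methods, this gives logarithmic average complexity and, under sufficient decrease, generic convergence (Theorem~\ref{thm:descent}). No KL assumption is needed.

Section 2 fixes the terminology. Section 3 develops covering estimates for approximate critical points. Section 4 contains the results on growth and subregularity, Section 5 treats descent methods, and Section 6 lists some remaining questions.

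\section{Preliminaries}

We write $\B_\rho(x)$ for the closed Euclidean ball, $\B_\rho:=\B_\rho(0)$, and $|A|$ for the Lebesgue outer measure of $A$. The symbol $\partial$ denotes the limiting subdifferential \cite{RW98}. Throughout the paper, $g:\R^n\to\R\cup\{\infty\}$ is proper, lower semicontinuous and convex, $h:\R^n\to\R$ is convex, and
$$f:=g-h,\qquad f_v:=f-\la v,\cdot\ra .$$
The subdifferential sum rule gives
\begin{equation}\label{sumrule}
\partial f(x)\subset\partial g(x)-\partial h(x).
\end{equation}
For a proper lower semicontinuous convex function $F$ with conjugate $F^*$, put
$$e_F(x,p):=F(x)+F^*(p)-\la x,p\ra\ge0,\qquad \partial_tF(x):=\{p\ |\ e_F(x,p)\le t\}.$$
If $p\in\partial F(x)$, then $e_F(x',p)=F(x')-F(x)-\la p,x'-x\ra$.

\begin{definition}
Let $F$ be proper and lower semicontinuous, and let $0\in\partial F(\ox)$.

$(i)$ $F$ has \emph{quadratic growth} at $\ox$ if $F(x)\ge F(\ox)+\kappa\|x-\ox\|^2$ near $\ox$ for some $\kappa>0$.

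$(ii)$ A \emph{gauge} is a nondecreasing function $\vartheta:[0,\infty)\to[0,\infty)$ with $\vartheta(0)=0$. The mapping $\partial F$ is \emph{strongly subregular at $\ox$ with gauge $\vartheta$} if there are $C,\delta>0$ such that
$$\|x-\ox\|\le C\vartheta(\|w\|)\quad\text{for all } x\in\B_\delta(\ox),\ w\in\partial F(x)\cap\B_\delta .$$
For $\vartheta(r)=r^\sigma$ we speak of \emph{order} $\sigma$. Order $1$ is \emph{strong metric subregularity}.

$(iii)$ (\cite{ABS13}) $F$ has the \emph{KL property} at $\ox$ if there are $\delta>0$ and a continuous concave function $\phi$ on $[0,\delta)$, with $\phi(0)=0$ and with $\phi'$ continuous and positive on $(0,\delta)$, such that
$$\phi'\big(F(x)-F(\ox)\big)\|w\|\ge1$$
whenever $x\in\B_\delta(\ox)$, $0<F(x)-F(\ox)<\delta$ and $w\in\partial F(x)$. It has \emph{KL exponent} $\tau\in[0,1)$ if one can take $\phi(s)=cs^{1-\tau}$.
\end{definition}

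\begin{definition}
A \emph{modulus} is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. A function $\varphi:\R^n\to\R$ is \emph{of class $C^{1,\omega}$} if it is differentiable and on each bounded set there is $L$ with $\|\nabla\varphi(x)-\nabla\varphi(x')\|\le L\omega(\|x-x'\|)$. For $\omega(s)=s^\alpha$ with $0<\alpha\le1$ we write $C^{1,\alpha}$. The gauge $\theta$ associated with $\omega$ is defined by
$$\theta\big(\sqrt{s\omega(s)}\big)=\omega(s)\quad\text{for } s\ge0 .$$
\end{definition}

The function $\theta$ is continuous and increasing. If $r=\sqrt{s\omega(s)}$, then $\theta(r)/r=\sqrt{\omega(s)/s}$, which is nonincreasing. Hence
\begin{equation}\label{theta}
\theta(r)\ge r\quad\text{for } r\le1,\qquad \theta(Kr)\le K\theta(r)\quad\text{for } K\ge1 .
\end{equation}
For $\omega(s)=s^\alpha$ we have $\theta(r)=r^{2\alpha/(1+\alpha)}$.

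\begin{definition}
Let $r\ge0$. An \emph{$r$-triple} is a triple $(x,p,q)$ with $p\in\partial_{r^2}g(x)$ and $q\in\partial_{r^2}h(x)$. Its \emph{sum} is $x+p+q$. A $0$-triple is called \emph{exact}. A point $x$ is \emph{$r$-critical} for $f_v$ if there is an $r$-triple $(x,p,q)$ with $\|p-q-v\|\le r$, and \emph{critical} if it is $0$-critical.
\end{definition}

By \eqref{sumrule}, if $w\in\partial f_v(x)$ then $x$ is $\|w\|$-critical. The next lemma is a standard consequence of Alexandrov's theorem; compare \cite{BDL11}.

\begin{lemma}\label{lem:QG}
For almost every $v$, the function $f_v$ has quadratic growth at each of its local minimizers.
\end{lemma}

\begin{proof}
Let $U$ be a closed ball with rational center and radius that meets $\dom f$. The function $F(v):=\max_{x\in U}\{\la v,x\ra-f(x)\}$ is convex and Lipschitz. By Alexandrov's theorem \cite[Theorems 13.2 and 13.51]{RW98}, for almost every $v$ there is $C>0$ with
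$$F(v+z)\le F(v)+\la\nabla F(v),z\ra+C\|z\|^2\quad\text{for all } z .$$
If $\ox$ minimizes $f_v$ on $U$, then $\ox=\nabla F(v)$. Thus $f_v(x)-f_v(\ox)\ge\la z,x-\ox\ra-C\|z\|^2$ for all $x\in U$ and all $z$. Take $z=(x-\ox)/(2C)$. There are countably many balls $U$, and every local minimizer minimizes $f_v$ on one that contains it in its interior.
\end{proof}

\section{Approximate critical points}

This section shows that approximate subgradients and values of $f$ are controlled by a family of convex sets attached to a single convex function. Put
$$\Psi:=g+h+\tfrac12\|\cdot\|^2,\qquad \Phi:=\Psi^* .$$
The function $\Phi$ is finite and convex, and $\nabla\Phi$ is $1$-Lipschitz. Since $\partial\Psi(x)=x+\partial g(x)+\partial h(x)$, every $y\in\R^n$ is the sum of an exact triple $(x,p,q)$, and necessarily $x=\nabla\Phi(y)$. For $0<r\le m$ define
$$M(y;r,m):=\big\{z\in\B_m\ \big|\ \Phi(y+z)+\Phi(y-z)-2\Phi(y)\le r^2\big\}.$$
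This is a compact convex set, symmetric about the origin, and
\begin{equation}\label{balls}
\B_r\subset M(y;r,m)\subset\B_m .
\end{equation}
These sets are truncated versions of Macbeath regions \cite{Ma52}. The use of such regions to measure the set of segments on a convex surface is due to Ewald, Larman and Rogers \cite{ELR70}, and it was carried over to DC functions in \cite{PZ07,FPR17}. The first lemma combines their classical engulfing property with Vitali's selection argument.

\begin{lemma}\label{lem:cover}
Let $(r_j)_{j\ge0}$ and $(m_j)_{j\ge0}$ be nonincreasing with $0<r_j\le m_j$, and put $M_j(y):=M(y;r_j,m_j)$. Let $\mathcal F$ be a family of pairs $(y,j)$ with $y$ in a bounded set. Then there is a subfamily $\mathcal G$, with finitely many pairs for each $j$, such that:

$(i)$ the sets $y+\frac1{34}M_j(y)$, $(y,j)\in\mathcal G$, are pairwise disjoint;

$(ii)$ for every $(y',j')\in\mathcal F$ there is $(y,j)\in\mathcal G$ with $y'\in y+\frac12M_j(y)$ and $M_{j'}(y')\subset16M_j(y)$.
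\end{lemma}

\begin{proof}
Fix $j$ and drop it from the notation. We first show that
\begin{align}
y'\in y+\tfrac12M(y)\ &\Longrightarrow\ M(y)\subset4M(y'),\label{eng1}\\
y'\in y+\tfrac18M(y)\ &\Longrightarrow\ M(y')\subset4M(y).\label{eng2}
\end{align}
The function $D(z):=\Phi(y+z)-\Phi(y)-\la\nabla\Phi(y),z\ra$ takes values in $[0,r^2]$ on $M(y)$. Let $u:=y'-y\in\frac12M(y)$ and $z\in M(y)$. The second difference of $\Phi$ at $y'$ with step $z/2$ equals
$$D(u+z/2)+D(u-z/2)-2D(u)\le2r^2 .$$
It is a convex function of the step and vanishes at step $0$, so it is at most $r^2$ at step $z/4$. This proves \eqref{eng1}. If $u\in\frac18M(y)$, then $-u\in\frac12M(y')$ by \eqref{eng1}. Applying \eqref{eng1} with $y$ and $y'$ interchanged gives \eqref{eng2}.

For $j=0,1,\dots$ in turn, add to $\mathcal G$ a maximal collection of pairs of $\mathcal F$ with index $j$ that preserves $(i)$. Each collection is finite by \eqref{balls}. Given $(y',j')\in\mathcal F$, maximality yields $(y,j)\in\mathcal G$ with $j\le j'$ and a point $y''$ lying in both $y+\frac1{34}M_j(y)$ and $y'+\frac1{34}M_{j'}(y')$. By \eqref{eng1} and \eqref{eng2},
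$$M_{j'}(y')\subset4M_{j'}(y'')\subset4M_j(y'')\subset16M_j(y).$$
Consequently $y'-y=(y'-y'')+(y''-y)\in\frac{17}{34}M_j(y)$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $(x,p,q)$ be an exact triple with sum $y$, and let $M:=M(y;r,m)$. Let $(x',p',q')$ be an $r$-triple with sum $y'\in y+\frac12M$. Then:

$(i)$ $\|x'-x\|\le4r$, $p'\in\partial_{3r^2}g(x)$ and $q'\in\partial_{3r^2}h(x)$;

$(ii)$ $|f_v(x')-f_v(x)|\le71r^2$ for every $v\in p-q+11M$;

$(iii)$ if $\min\{\|p'-p\|,\|q'-q\|\}\le3m$, then $p'-q'\in p-q+10M$.
\end{lemma}

\begin{proof}
Put $t:=r^2$, $u:=y'-y$ and $D(z):=e_\Psi(x,y+z)=\Phi(y+z)-\Phi(y)-\la x,z\ra$. Then $D$ is convex and nonnegative, $D(0)=0$, and $M=\{z\in\B_m\ |\ D(z)+D(-z)\le t\}$. The definition of the conjugate gives, for all $\xi,a,b,c\in\R^n$,
\begin{equation}\label{subadd}
e_\Psi(\xi,a+b+c)\le\tfrac12\|\xi-a\|^2+e_g(\xi,b)+e_h(\xi,c).
\end{equation}
In particular $e_\Psi(x',y')\le2t$. Set
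\begin{align*}
E&:=e_g(x',p)+e_h(x',q)+\tfrac12\|x'-x\|^2=e_\Psi(x',y),\\
E'&:=e_g(x,p')+e_h(x,q')+\tfrac12\|x'-x\|^2 .
\end{align*}
For every $z$ we have
\begin{equation}\label{shift}
0\le e_\Psi(x',y+z)=E+D(z)-\la x'-x,z\ra .
\end{equation}
Hence $\la x'-x,z\ra\le E+t$ for $z\in M$, and so $\la x'-x,u\ra\le(E+t)/2$. Taking $z=u$ in \eqref{shift} gives $2t\ge E-(E+t)/2$. Therefore
\begin{equation}\label{Ebound}
E\le5t,\qquad \|x'-x\|\le\sqrt{10}\,r,\qquad |\la x'-x,z\ra|\le6t\quad\text{for } z\in M .
\end{equation}
Since $e_g(x,p)=e_h(x,q)=0$, expanding the definitions yields
$$E+E'=e_g(x',p')+e_h(x',q')+\la x'-x,u\ra\le2t+(E+t)/2 .$$
Thus $E'\le\frac52t$, which completes the proof of $(i)$. Assertion $(ii)$ follows from \eqref{Ebound} and the identity
$$f_v(x')-f_v(x)=e_g(x',p)-e_h(x',q)+\la p-q-v,x'-x\ra .$$

To prove $(iii)$, suppose that $z:=q'-q$ has norm at most $3m$. We have $y+z=x+p+q'$ and $y+u-z=x'+p'+q$, so \eqref{subadd} gives $D(z)+D(u-z)\le E'$. Also $D(-u)\le\frac12D(-2u)\le t/2$. By convexity,
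$$D(z/2)+D(-z/2)\le\tfrac12\big(D(z)+D(u-z)+D(-u)\big)\le\tfrac32t .$$
Hence $z/3\in M$. Using \eqref{balls} and \eqref{Ebound}, we get
$$(p'-q')-(p-q)=u-(x'-x)-2z\in\big(\tfrac12+\sqrt{10}+6\big)M\subset10M .$$
If instead $\|p'-p\|\le3m$, the same argument applies with the roles of $g$ and $h$ interchanged.
\end{proof}

Strong metric subregularity says that nearby points with a subgradient of size $r$ lie within distance $O(r)$ of the stationary point. The following theorem is an averaged version of this, in which the centers may move with $r$. It needs no assumption on $g$ and $h$ beyond the standing ones.

\begin{theorem}\label{thm:average}
Let $R\ge1$, choose $L\ge1$ with $\partial_1h(x)\subset\B_L$ for all $x\in\B_{R+4}$, and put $C_0:=374^n|\B_{3R+3L}|$. For every $r\in(0,1]$ there is a Borel function $N_r:\R^n\to\{0,1,2,\dots\}$ with
$$\int_{\R^n}N_r(v)\,dv\le C_0$$
and with the following property. For every $v\in\B_R$, the set of $r$-critical points of $f_v$ in $\B_R$ is a union of at most $N_r(v)$ sets, each of which lies in a ball of radius $4r$ and is mapped by $f_v$ into an interval of length $142r^2$.
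\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cover}, with a single index and the sets $M(y;r,L)$, to all $y\in\B_{3R+2L}$. We obtain finitely many points $y_i$ such that, with $M_i:=M(y_i;r,L)$, the sets $y_i+\frac12M_i$ cover $\B_{3R+2L}$ and
$$\sum_i|M_i|\le34^n|\B_{3R+3L}| .$$
Choose an exact triple $(x_i,p_i,q_i)$ with sum $y_i$. Let $N_r(v)$ be the number of indices $i$ with $v\in p_i-q_i+11M_i$. Then $\int N_r=11^n\sum_i|M_i|\le C_0$.

Let $v\in\B_R$, and let $(x',p',q')$ be an $r$-triple with $x'\in\B_R$ and $\|p'-q'-v\|\le r$. Its sum $x'+(p'-q')+2q'$ lies in $\B_{3R+2L}$, hence in some $y_i+\frac12M_i$. By Lemma~\ref{lem:key}$(i)$ we have $\|x'-x_i\|\le4r$, so $x_i\in\B_{R+4}$ and $\|q'-q_i\|\le2L$. Lemma~\ref{lem:key}$(iii)$ and \eqref{balls} now give $v\in p_i-q_i+11M_i$. Thus $i$ is counted by $N_r(v)$, and $|f_v(x')-f_v(x_i)|\le71r^2$ by Lemma~\ref{lem:key}$(ii)$.
\end{proof}

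\begin{remark}
By Fatou's lemma, for almost every $v$ the function $f_v$ has finitely many critical points in each ball. For finite $g$ and exact subgradients, this and the covering by balls also follow from \cite{FPR17}. The control of the values at the finer scale $r^2$, and the admission of approximate subgradients, are what we use in Section 5. The idea of counting near-critical values comes from Yomdin's work on smooth maps \cite{Yo83}.
\end{remark}

\section{Quadratic growth and subregularity of the subdifferential}

We now use the sets $M(y;r,m)$ at all scales simultaneously, with $m$ of order $\theta(r)$. The idea is that, outside a null set of tilts, every approximate critical point near a local minimizer is close to a true minimizer for a nearby tilt.

\begin{theorem}\label{thm:main}
Let $\omega$ be a modulus with associated gauge $\theta$, and suppose that $g$ or $h$ is of class $C^{1,\omega}$. Then, for almost every $v\in\R^n$, the following assertions hold at every local minimizer $\ox$ of $f_v$:

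$(i)$ $f_v$ has quadratic growth at $\ox$;

$(ii)$ there are $C,\delta>0$ such that
$$f_v(x)-f_v(\ox)\le C\theta(r)^2$$
whenever $0\le r\le\delta$ and $x\in\B_\delta(\ox)$ is $r$-critical for $f_v$;

$(iii)$ $\partial f_v$ is strongly subregular at $\ox$ with gauge $\theta$.
\end{theorem}

\begin{proof}
Assertion $(i)$ is Lemma~\ref{lem:QG}, and $(iii)$ follows from $(i)$, $(ii)$ and \eqref{sumrule}. To prove $(ii)$, let $\varphi\in\{g,h\}$ be of class $C^{1,\omega}$. Since $\varphi$ is differentiable, the exact triple $(x,p,q)$ with a given sum $y$ is unique. We write $x(y):=x$ and $w(y):=p-q$.

\emph{Step 1: choice of the scales.} Fix a closed ball $U$ with rational center and radius, and an integer $N\ge1$. Consider the exact triples $(x,p,q)$ with $x\in U$, $\|p-q\|\le N$ and
\begin{equation}\label{support}
f(\xi)\ge f(x)+\la p-q,\xi-x\ra+\tfrac1N\|\xi-x\|^2\quad\text{for all }\xi\in U .
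\end{equation}
They form a compact set, because $\partial h$ is bounded on $U$, the graphs of $\partial g$ and $\partial h$ are closed, and $f$ is lower semicontinuous. Let $Y$ be the compact set of their sums. We disregard the pairs $(U,N)$ for which $Y$ is empty.

The set $B:=\{x(y)\ |\ d(y,Y)\le1\}$ is bounded. Let $L$ be a $C^{1,\omega}$ constant of $\varphi$ on $B+\B_1$, and put
$$r_j:=2^{-j},\qquad m_j:=(3+L)\theta(r_j),\qquad M_j(y):=M(y;r_j,m_j).$$
By \eqref{theta} we have $r_j\le m_j$. Let $x\in B$ and $a\in\partial_{3r_j^2}\varphi(x)$, and choose $s\le1$ with $s\omega(s)=r_j^2$. For $\|z\|=s$,
$$\la a-\nabla\varphi(x),z\ra\le3r_j^2+\varphi(x+z)-\varphi(x)-\la\nabla\varphi(x),z\ra\le(3+L)s\omega(s).$$
Thus $\|a-\nabla\varphi(x)\|\le m_j$. Parts $(i)$ and $(iii)$ of Lemma~\ref{lem:key} therefore show that, if $d(y,Y)\le1$ and $(x',p',q')$ is an $r_j$-triple with sum in $y+\frac12M_j(y)$, then
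\begin{equation}\label{osc}
p'-q'\in w(y)+10M_j(y).
\end{equation}

\emph{Step 2: the exceptional set.} For $\eta\in(0,1]$ let $\mathcal F_\eta$ consist of the pairs $(y,j)$ with
$$d(y,Y)\le\eta,\qquad m_j\le\eta,\qquad \big(y+\tfrac12M_j(y)\big)\cap Y=\emptyset ,$$
and put
$$V_\eta:=\bigcup_{(y,j)\in\mathcal F_\eta}\big(w(y)+11M_j(y)\big).$$
Let $\mathcal G\subset\mathcal F_\eta$ be given by Lemma~\ref{lem:cover}. By part $(ii)$ of that lemma and \eqref{osc}, the sets $w(y)+186M_j(y)$ with $(y,j)\in\mathcal G$ cover $V_\eta$. The corresponding sets $y+\frac1{34}M_j(y)$ are disjoint, miss $Y$, and lie within distance $2\eta$ of $Y$. Hence
$$|V_\eta|\le(186\cdot34)^n\,\big|\{y\ |\ 0<d(y,Y)\le2\eta\}\big| .$$
Since $Y$ is compact, the right side tends to $0$ as $\eta\downarrow0$. So $V(U,N):=\bigcap_\eta V_\eta$ is a null set.

\emph{Step 3: the estimate.} Let $v$ lie outside the countably many sets $V(U,N)$ and outside the null set of Lemma~\ref{lem:QG}. Let $\ox$ be a local minimizer of $f_v$. By \eqref{sumrule} there is $\bar y$ with $x(\bar y)=\ox$ and $w(\bar y)=v$. By quadratic growth, $\bar y\in Y$ for a suitable pair $(U,N)$. Fix this pair, and choose $\eta$ with $v\notin V_\eta$.

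Let $0<r\le\delta\le1$, and let $(x,p,q)$ be an $r$-triple with $x\in\B_\delta(\ox)$ and $\|p-q-v\|\le r$. Denote its sum by $y$, and choose $j$ with $r_j/2<r\le r_j$. As $\delta\downarrow0$, the elements of $\partial_{r^2}\varphi(x)$ tend uniformly to $\nabla\varphi(\ox)$. Since
$$y=x+(p-q)+2q=x-(p-q)+2p,$$
it follows that $y$ tends uniformly to $\bar y$. We can therefore fix $\delta$ so that $d(y,Y)\le\eta$ and $m_j\le\eta$ for all such triples.

Applying \eqref{osc} to $(x,p,q)$ and using \eqref{balls}, we obtain $v\in w(y)+11M_j(y)$. As $v\notin V_\eta$, the pair $(y,j)$ does not belong to $\mathcal F_\eta$. Hence there is a point
$$y'\in Y\cap\big(y+\tfrac12M_j(y)\big).$$
Put $x':=x(y')$ and $w':=w(y')$. By \eqref{osc}, $\|w'-v\|\le21m_j$. Lemma~\ref{lem:key}$(ii)$ compares both $f_v(x)$ and $f_v(x')$ with $f_v(x(y))$, and gives $f_v(x)\le f_v(x')+142r_j^2$. Finally, \eqref{support} for the triple with sum $y'$, taken at $\xi=\ox$, yields
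$$f_v(x')-f_v(\ox)\le\la w'-v,x'-\ox\ra-\tfrac1N\|x'-\ox\|^2\le\tfrac N4\|w'-v\|^2 .$$
Altogether $f_v(x)-f_v(\ox)\le(142+111N)m_j^2$, and $m_j\le2(3+L)\theta(r)$ by \eqref{theta}. The case $r=0$ follows by letting $r\downarrow0$.
\end{proof}

The next theorem shows that $\theta$ cannot be improved for any non-Lipschitz modulus. The construction starts from a convex function whose curvature in one direction lives on a Cantor set. We add thin bumps that create almost stationary points but miss most of the minimizers.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$ and $\eta\in(0,1)$. Let $\omega$ be a modulus with $\omega(s)/s\to\infty$ as $s\downarrow0$, and let $\vartheta$ be a gauge with $\vartheta(r)/\theta(r)\to0$ as $r\downarrow0$. Then there are convex functions $g,h$ of class $C^{1,\omega}$ and a compact set $V\subset[0,1]^n$ with $|V|\ge1-\eta$ such that the following holds. For every $v\in V$, the function $f_v$ has a global minimizer $\ox$, and there are points $x^j\ne\ox$ with
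\begin{equation}\label{bad}
x^j\to\ox,\qquad \nabla f_v(x^j)\to0,\qquad \|x^j-\ox\|\ge j\,\vartheta\big(\|\nabla f_v(x^j)\|\big).
\end{equation}
In particular, $\partial f_v$ is not strongly subregular at $\ox$ with gauge $\vartheta$.
\end{theorem}

\begin{proof}
It suffices to treat $n=2$. For $n>2$, add $\frac12(x_3^2+\dots+x_n^2)$ to $g$ and replace $V$ by $V\times[0,1]^{n-2}$.

\emph{Step 1: parameters.} Put $\lambda_0=\mu_0=\ell_0=1$. For $j\ge1$, put $K_j:=8\cdot4^j/\eta$ and, given an integer $n_j\ge2$, define
$$\mu_j:=\frac{\mu_{j-1}}{n_j},\quad d_j:=\frac{\lambda_{j-1}}{n_j},\quad \lambda_j:=\omega^{-1}(\mu_j),\quad \ell_j:=2^j\sqrt{\lambda_j\mu_j},\quad \ve_j:=K_j\sqrt{\lambda_j\mu_j}.$$
As $n_j\to\infty$, the ratio $d_j/\mu_j$ stays fixed, while $\mu_j\to0$ and $\lambda_j/\mu_j\to0$. Moreover $\theta(\ve_j)\le K_j\mu_j$ by \eqref{theta}, so $\vartheta(\ve_j)/\mu_j\to0$. We can therefore choose the $n_j$ successively so that
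\begin{equation}\label{param}
\lambda_j\le d_j/2,\qquad \ell_j<\ell_{j-1},\qquad \ve_j\le1/j,\qquad \vartheta(\ve_j)\le d_j/(2j).
\end{equation}

\emph{Step 2: the first variable.} The only interval of level $0$ is $[0,1]$. Divide each interval of level $j-1$ into $n_j$ blocks of length $d_j$. The closed intervals of length $\lambda_j$ centered in these blocks are the intervals of level $j$. Let $E_j$ be their union, and put
$$\rho_j:=(\mu_j/\lambda_j)\mathbf 1_{E_j},\qquad A_j(s):=\int_0^s\rho_j .$$
For $i\ge j$, the density $\rho_i$ has mass $\mu_j$ on each interval of level $j$ and is symmetric there about the midpoint. Hence $A_j$ converges uniformly to a continuous nondecreasing function $A$. On the $l$-th interval of level $j$, this function increases from $(l-1)\mu_j$ to $l\mu_j$ and has a centrally symmetric graph. It is locally constant outside $E_j$.

Let $J$ be an interval of length $\rho\le1$. If $\rho\le\lambda_j$, then $\int_J\rho_j\le\rho\,\omega(\lambda_j)/\lambda_j\le\omega(\rho)$ by concavity. Otherwise $\lambda_i<\rho\le\lambda_{i-1}$ for some $1\le i\le j$. Then $J$ meets at most $\rho/d_i+2$ blocks of length $d_i$, so
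$$\int_J\rho_j\le\Big(\frac\rho{d_i}+2\Big)\mu_i=\rho\,\frac{\omega(\lambda_{i-1})}{\lambda_{i-1}}+2\omega(\lambda_i)\le3\omega(\rho).$$
As the total mass is $1$, all the $A_j$, and hence $A$, have modulus of continuity $3\omega$.

For $j\ge1$ define
$$b_j(s):=2\mu_j\int_0^s\sin\big(2\pi A(u)/\mu_j\big)\,du .$$
The integrand vanishes outside $E_j$. On each interval of level $j$ it is odd about the midpoint and nonnegative on the left half. Therefore
\begin{equation}\label{bj}
0\le b_j\le\lambda_j\mu_j,\qquad |b_j'|\le2\mu_j\mathbf 1_{E_j},\qquad |b_j''|\le4\pi A',
\end{equation}
where the last inequality is between measures.

\emph{Step 3: the second variable.} Put $G_0:=[0,1]$. Let $Z_j$ be a maximal $\ve_j$-separated subset of $G_{j-1}$, and put
$$G_j:=\{s\in G_{j-1}\ |\ d(s,Z_j)\ge2\ell_j\}.$$
Since $Z_j$ has at most $2/\ve_j$ points, $|G_{j-1}\setminus G_j|\le8\ell_j/\ve_j=2^{-j}\eta$. Thus $G:=\bigcap_jG_j$ is compact and $|G|\ge1-\eta$. Set $V:=[0,1]\times G$.

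Fix a smooth function $\chi:\R\to[0,1]$ supported in $[-1,1]$ with $\chi(0)=1$, and let $c_0$ bound $|\chi'|$ and $|\chi''|$. Put
$$\chi_j(s):=\sum_{z\in Z_j}\chi\big((s-z)/\ell_j\big).$$
All the summands, over all $j$ and $z$, have pairwise disjoint supports. For equal indices this follows from $\ve_j>2\ell_j$. For $i<j$ it follows from $Z_j\subset G_i$ and $\ell_j<\ell_i$. Hence $\sum_j\chi_j\le1$. Also, every $\chi_j$ vanishes on $G$.

\emph{Step 4: the functions.} Define
$$f_0(x):=\int_0^{x_1}A+\tfrac12x_2^2,\qquad \beta(x):=\sum_{j\ge1}b_j(x_1)\chi_j(x_2),$$
$$h(x):=(4\pi+3c_0)\Big(f_0(x)+\sum_{j\ge1}2^{-j}\int_0^{x_1}A_j\Big),\qquad g:=f_0+\beta+h,$$
so that $f=f_0+\beta$. By \eqref{bj} and $\mu_j\le2^{-j}$, the series for $\beta$ converges uniformly together with its first derivatives. By Step 2, $h$ is convex and of class $C^{1,\omega}$.

From \eqref{bj} and the definition of $\ell_j$ we get $|b_j'\chi_j'|\le2c_02^{-j}\sqrt{\rho_j}$ and $|b_j\chi_j''|\le c_04^{-j}$. Hence the distributional second derivative in a direction $\xi$ of any partial sum of $\beta$ is bounded in absolute value by
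$$4\pi A'\xi_1^2+2c_0\sum_j2^{-j}\big(\rho_j\xi_1^2+\xi_2^2\big)+c_0\sum_j4^{-j}\xi_2^2\ \le\ \partial_\xi^2h .$$
So $h+\beta$ and $h-\beta$ are convex. It follows that $g$ is convex, and so is $3h-g=(h-f_0)+(h-\beta)$. Thus, for $x$ and $z$ in a bounded set,
$$0\le D_x(z):=g(x+z)-g(x)-\la\nabla g(x),z\ra\le C\|z\|\,\omega(\|z\|).$$
For $\|z\|=\|u\|$, convexity gives $\la\nabla g(x+u)-\nabla g(x),z\ra\le D_x(u+z)$. Therefore $g$ is of class $C^{1,\omega}$ as well.

\emph{Step 5: the points $x^j$.} Let $v\in V$. Since $A(E_j)=[0,1]$ for every $j$, compactness yields $\bar s\in\bigcap_jE_j$ with $A(\bar s)=v_1$. Put $\ox:=(\bar s,v_2)$. The function $f_0$ is convex with $\nabla f_0(\ox)=v$, and $\beta\ge0=\beta(\ox)$. Hence $\ox$ is a global minimizer of $f_v$.

Fix $j\ge1$. Let $I'$ be the interval of level $j$ containing $\bar s$, and let $I$ be a neighboring interval of level $j$ inside the same interval of level $j-1$. By \eqref{param},
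$$d_j/2\le|s-\bar s|\le2d_j\quad\text{for all } s\in I .$$
Write $A(I)=[l\mu_j,(l+1)\mu_j]$. Then $v_1\in[(l-1)\mu_j,(l+2)\mu_j]$. Choose $z\in Z_j$ with $|z-v_2|\le\ve_j$. We have $\chi_j(z)=1$ and $\chi_j'(z)=0$, and $z$ lies outside the support of every other $\chi_i$. Hence
$$\nabla f(s,z)=\Big(A(s)+2\mu_j\sin\big(2\pi A(s)/\mu_j\big),\ z\Big).$$
As $s$ runs over $I$, the first component takes the values $(l+\frac94)\mu_j$ and $(l-\frac54)\mu_j$. It therefore equals $v_1$ at some $s_j\in I$. The point $x^j:=(s_j,z)$ satisfies
$$\|\nabla f_v(x^j)\|\le\ve_j,\qquad d_j/2\le\|x^j-\ox\|\le2d_j+\ve_j .$$
Now \eqref{bad} follows from \eqref{param}.
\end{proof}

Together, the two theorems decide when the equivalence between growth and subregularity is generic.

\begin{corollary}\label{cor:equiv}
Let $n\ge2$ and let $\omega$ be a modulus. The following assertions are equivalent:

$(i)$ whenever both $g$ and $h$ are of class $C^{1,\omega}$, for almost every $v$ the quadratic growth of $f_v$ and the strong metric subregularity of $\partial f_v$ are equivalent at each local minimizer;

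$(ii)$ the same holds whenever at least one of $g$ and $h$ is of class $C^{1,\omega}$;

$(iii)$ $\omega(s)=O(s)$ as $s\downarrow0$.
\end{corollary}

\begin{proof}
Under $(iii)$ we have $\theta(r)=O(r)$, so Theorem~\ref{thm:main} gives both properties at every local minimizer for almost every $v$. Thus $(iii)\Rightarrow(ii)\Rightarrow(i)$. If $(iii)$ fails, then $\omega(s)/s\to\infty$ by concavity, and $r/\theta(r)\to0$. Theorem~\ref{thm:sharp} with $\vartheta(r)=r$, combined with Lemma~\ref{lem:QG}, shows that $(i)$ fails.
\end{proof}

\begin{remark}
For $\vartheta(r)=r$, \eqref{bad} produces a tangent vector $(\xi,0)$ with $\xi\ne0$ to the graph of $\partial f_v$ at $(\ox,0)$. So the third property in the equivalences of \cite{CHNT21,CTT22}, positive definiteness of the subgradient graphical derivative, fails too. This is consistent with \cite{CTT22}: since $\mu_j/\lambda_j\to\infty$, the function $h$ is not twice differentiable in the extended sense at any of these minimizers.
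\end{remark}

\begin{corollary}\label{cor:holder}
Let $0<\alpha\le1$, and put $\sigma:=\dfrac{2\alpha}{1+\alpha}$ and $\tau_\alpha:=\dfrac{1+\alpha}{4\alpha}$.

$(i)$ Suppose that $g$ or $h$ is of class $C^{1,\alpha}$. For almost every $v$, at every local minimizer of $f_v$ the mapping $\partial f_v$ is strongly subregular of order $\sigma$. If $\alpha>1/3$, then $f_v$ has KL exponent $\tau_\alpha$ there.

$(ii)$ Let $n\ge2$ and $\alpha<1$. There are convex $g,h$ of class $C^{1,\alpha}$ such that, for all $v$ in a set of positive measure, $f_v$ has a global minimizer with quadratic growth at which $\partial f_v$ is not strongly subregular of any order larger than $\sigma$, and $f_v$ has no KL exponent smaller than $\tau_\alpha$. If $\alpha\le1/3$, then $f_v$ has no KL exponent at that point. If $\alpha<1/3$, then it does not have the KL property there.
\end{corollary}

\begin{proof}
We have $\theta(r)=r^\sigma$ and $\tau_\alpha=1/(2\sigma)$, and $\tau_\alpha<1$ exactly when $\alpha>1/3$. So $(i)$ follows from Theorem~\ref{thm:main}.

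For $(ii)$, apply Theorem~\ref{thm:sharp} with $\vartheta(r)=r^\sigma/\log(e+1/r)$, and remove from $V$ the null set of Lemma~\ref{lem:QG}. Every power $r^{\sigma'}$ with $\sigma'>\sigma$ is $O(\vartheta(r))$, so \eqref{bad} excludes the order $\sigma'$.

Put $\Delta_j:=f_v(x^j)-f_v(\ox)$. Then $\Delta_j\to0$, and $\Delta_j\ge\kappa\|x^j-\ox\|^2>0$ for large $j$. Suppose that, for some $c>0$ and $0<\tau<\tau_\alpha$,
\begin{equation}\label{KLtau}
\|\nabla f_v(x^j)\|\ge c\Delta_j^\tau\quad\text{for all large } j .
\end{equation}
Then $\|x^j-\ox\|=O\big(\|\nabla f_v(x^j)\|^{1/(2\tau)}\big)$, which contradicts \eqref{bad} because $1/(2\tau)>\sigma$. Since a KL exponent can always be increased within $[0,1)$, this excludes all exponents below $\tau_\alpha$. Finally, the KL property implies \eqref{KLtau} with $\tau=1$, since $\phi'(\Delta)\le\phi(\Delta)/\Delta$ by concavity. This is impossible when $\tau_\alpha>1$, that is, when $\alpha<1/3$.
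\end{proof}

\section{Convergence of descent methods}

By Corollary~\ref{cor:holder}, the KL property cannot serve as the basis of a generic convergence theory for all DC functions. This section shows that Theorem~\ref{thm:average} can.

\begin{definition}
Let $b\ge1$. A sequence $(x_k)_{k\ge0}$ in $\dom g$ is a \emph{descent sequence} for $f_v$ with constant $b$ if, for every $k$,
$$s_k:=f_v(x_k)-f_v(x_{k+1})\ge0\quad\text{and}\quad x_{k+1}\text{ is $\varrho_k$-critical, where }\varrho_k:=\sqrt{bs_k}.$$
It has \emph{sufficient decrease} if $s_k\ge a\|x_{k+1}-x_k\|^2$ for some $a>0$ and all $k$.
\end{definition}

\begin{example}
$(i)$ The DCA \cite{PL97} chooses $q_k\in\partial h(x_k)$ and then $x_{k+1}$ with $q_k+v\in\partial g(x_{k+1})$. For this method
$$s_k=e_g(x_k,q_k+v)+e_h(x_{k+1},q_k).$$
Hence $(x_{k+1},q_k+v,q_k)$ is a $\sqrt{s_k}$-triple, and every run starting in $\dom g$ is a descent sequence with $b=1$. It has sufficient decrease if $g$ or $h$ is strongly convex.

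$(ii)$ The methods of Attouch, Bolte and Svaiter \cite{ABS13} have sufficient decrease and satisfy $d(0,\partial f_v(x_{k+1}))\le c\|x_{k+1}-x_k\|$. By \eqref{sumrule}, they generate descent sequences with $b=\max\{1,c^2/a\}$.
\end{example}

\begin{theorem}\label{thm:descent}
$(i)$ Let $R$ and $C_0$ be as in Theorem~\ref{thm:average}, and let $\ve\in(0,1)$. There is a Borel function $T_\ve\ge0$ with
$$\int_{\R^n}T_\ve(v)\,dv\le569\,C_0\log_2(2/\ve)$$
such that, for every $v\in\B_R$, every descent sequence for $f_v$ in $\B_R$ with constant $b$ satisfies
$$\#\{k\ |\ \varrho_k>\ve\}\le b\Big(T_\ve(v)+f_v(x_0)-\min_{\B_R}f_v\Big).$$
For all other indices $k$, the point $x_{k+1}$ is $\ve$-critical.

$(ii)$ For almost every $v$, every bounded descent sequence for $f_v$ with sufficient decrease has finite length and converges to a critical point.

$(iii)$ Suppose that $g$ or $h$ is of class $C^{1,\alpha}$ for some $\alpha\in(0,1]$. For almost every $v$, every descent sequence that converges to a local minimizer $\ox$ of $f_v$ satisfies
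$$\|x_k-\ox\|\le\exp\big(-ck/\log^2k\big)$$
for some $c>0$ and all large $k$.
\end{theorem}

\begin{proof}
Let $r=2^{-j}$ with $j\ge0$, and consider the indices $k$ with $r/2<\varrho_k\le r$. For each of them $x_{k+1}$ is $r$-critical. If $k<k'$ are two such indices, then
$$f_v(x_{k+1})-f_v(x_{k'+1})\ge s_{k'}>r^2/(4b).$$
So an interval of length $142r^2$ contains at most $569b$ of the corresponding values. Theorem~\ref{thm:average} gives
\begin{equation}\label{count}
\#\{k\ |\ 2^{-j-1}<\varrho_k\le2^{-j}\}\le569\,b\,N_{2^{-j}}(v).
\end{equation}
There are at most $b(f_v(x_0)-\min_{\B_R}f_v)$ indices with $\varrho_k>1$. Thus $(i)$ holds with
$$T_\ve:=569\sum_{j\ge0,\ 2^{-j}>\ve}N_{2^{-j}} .$$

By integration, for almost every $v$ and every integer $R\ge1$ we have
\begin{equation}\label{ae}
\sum_{j\ge0}\frac{N_{2^{-j}}(v)}{(j+2)\log^2(j+2)}<\infty .
\end{equation}
Fix such a $v$. Given a bounded descent sequence, choose an integer $R$ so that $\B_R$ contains both $v$ and the sequence. By \eqref{count} and \eqref{ae}, $\sum_k\varrho_k<\infty$. Under sufficient decrease the sequence therefore has finite length and a limit $\ox$. Take $\varrho_k$-triples $(x_{k+1},p_k,q_k)$ with $\|p_k-q_k-v\|\le\varrho_k$. The $q_k$ are bounded, so they have a cluster point $q$. Since $e_g$ and $e_h$ are lower semicontinuous, $(\ox,q+v,q)$ is an exact triple. This proves $(ii)$.

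For $(iii)$, let $v$ also satisfy the conclusion of Theorem~\ref{thm:main}. Put $\sigma:=2\alpha/(1+\alpha)$ and $\Delta_k:=f_v(x_k)-f_v(\ox)$. Since $\varrho_k\to0$, there are $k_0$ and $C$ with
$$0\le\Delta_{k+1}\le C\varrho_k^{2\sigma}\quad\text{for } k\ge k_0 .$$
In particular $\Delta_k\downarrow0$. Let $K$ be large and suppose that $\Delta_K>0$. For $k_0\le k<K$ we then have $\varrho_k\ge(\Delta_K/C)^{1/(2\sigma)}>\Delta_K^{1/\sigma}$. On the other hand, \eqref{ae} gives
$$T_\ve(v)=O\big(\log(1/\ve)\,(\log\log(1/\ve))^2\big)\quad\text{as }\ve\downarrow0 .$$
Applying $(i)$ with $\ve=\Delta_K^{1/\sigma}$, we get $K\le C'\Lambda\log^2\Lambda$, where $\Lambda:=\log(1/\Delta_K)$ and $C'$ does not depend on $K$. Hence either $\Lambda\ge K$ or $\Lambda\ge K/(C'\log^2K)$. In all cases $\Delta_K\le\exp(-K/(C'\log^2K))$ for large $K$, and quadratic growth completes the proof.
\end{proof}

\begin{remark}
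Without averaging over $v$, summing the decreases gives only $O(\ve^{-2})$ in $(i)$; compare the exact worst-case analysis of the DCA in \cite{AKZ24}. The order $\log(1/\ve)$ cannot be improved, as the DCA for $g=\|\cdot\|^2$ and $h=\frac12\|\cdot\|^2$ shows. The constant $C_0$ does not depend on $g$, but the factor $C_0/|\B_R|$ in the average over $\B_R$ is exponential in $n$. Assertion $(iii)$ applies also for $\alpha<1/3$, where the KL property may fail.
\end{remark}

\section{Conclusion}

For DC functions with one component of class $C^{1,\omega}$, we have shown that the subdifferential is strongly subregular with gauge $\theta$ at every local minimizer, for almost every tilt. In dimension at least two this gauge is optimal for every non-Lipschitz modulus. The equivalence between quadratic growth and strong metric subregularity is therefore generic for such a class only in the Lipschitz case. An averaged form of subregularity holds for all DC functions considered here. It yields logarithmic average complexity in fixed dimension, and generic convergence of bounded descent sequences with sufficient decrease.

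Several questions are not settled by these arguments. Theorem~\ref{thm:main} concerns local minimizers and does not treat saddle points. The set of bad tilts in Theorem~\ref{thm:sharp} fills as much of a cube as we wish, but we have not made it a set of full measure. We also do not know whether the factor $\log^2k$ in Theorem~\ref{thm:descent}$(iii)$ can be removed.

\end{document}
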